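# THE INITIAL BEHAVIOR OF THE KUSHNER–GAVIN STOCHASTIC APPROXIMATION METHOD

Claude

*Autonomous unpublished manuscript*

Kushner and Gavin minimize a function of several variables by successive line searches, each governed by Kesten's sign-change rule. We find how many observations are needed to recover from a start at distance $R$. The errors are Gaussian, the coefficients satisfy their conditions and do not depend on $R$, and the directions may use any information available near the iterates. For strongly convex functions with bounded Hessian, in each dimension $r\ge2$, an integral test gives all attainable worst-case rates. The optimal exponent of $\log R$ is $11/4$, against $1$ in one dimension. On certain nearly quadratic unimodal functions, a procedure with a small first gain and a first direction satisfying their angle condition needs $R/(\log R)^4$ observations with probability bounded away from zero. The unaccelerated method needs only a power of $\log R$ there, and a modified switching rule needs $O(\log R)$.

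*Key words and phrases.* Stochastic approximation, Kesten's rule, line search, transient behavior, lower bounds.

## 1. Introduction.

A stochastic approximation must forget its initial point before its asymptotic rate matters. When the gains are fixed in advance, the time required is governed by their partial sums (see Bach and Moulines (2011) and Broadie, Cicek and Zeevi (2011)). Kesten (1958) lowers the gain only when the iterates turn back. For a strongly convex function of one variable, a start at distance $R$ is then forgotten in about $L=\log R$ steps.

Kushner and Gavin (1973) carried the idea to several variables by running Kesten's procedure along one line after another. Their motives included the sensitivity of the initial behavior to the coefficients, and the success of conjugate directions in deterministic problems. Their theorem concerns convergence and gives no rate. We ask how much acceleration the family can deliver.

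Theorem 1 answers this for strongly convex functions in dimension $r\ge2$, with Gaussian errors. We optimize over all coefficients which satisfy their conditions and do not depend on $R$. We also optimize over all direction rules using local information, including exact gradients and Hessians. A nondecreasing rate $h(L)$ is attainable if and only if
$$\sum_k\bigl(k^2/h(k)\bigr)^{4/3}<\infty .$$
Thus $L^{11/4}(\log L)^\beta$ is attainable exactly when $\beta>3/4$. Uniformly random directions attain every attainable rate, so conjugate or Newton directions cannot improve the worst-case order in $R$.

Without convexity, the rule can do harm. Theorem 2 gives functions whose gradients have arbitrarily small relative distance from that of a round quadratic, but on which the first search lasts $R/L^4$ steps. This happens with nearly the probability that the first direction is not almost orthogonal to the gradient, provided the first gain is small. Theorem 3 shows that the unaccelerated method needs only $L^{4+\varepsilon}$ steps on these functions. It also shows that $O(L)$ steps suffice if changes of direction need not wait for changes of gain.

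The closest earlier work known to me is Delyon and Juditsky (1993). They prove convergence and asymptotic normality for a Robbins–Monro process whose gain is lowered when successive increments have a negative inner product. Our modified rule is in that spirit. Pesme, Dieuleveut and Flammarion (2020) show that a related test lowers the gain too early, whereas the difficulty here is that the direction changes too late. I know of no earlier lower bound for the initial phase of the Kushner–Gavin method. Oracle bounds, such as those of Nemirovsky and Yudin (1983) and Kerger (2026), cannot yield ours, since methods outside the family need only $O(L)$ observations.

Our proof combines two facts. A function built on nested scales, a familiar device in oracle bounds, forces about $L$ long searches. Each of these ends only when the slope has fallen to the noise level, which takes about $L/a$ steps at gain $a$.

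## 2. Description of the process.

Let $f$ be a $C^2$ function on $\mathbb R^r$, with gradient $f_x$ and Hessian $f_{xx}$, where $\|f_{xx}\|\le K$. An observation at $x$ is $f(x)$ plus an independent $N(0,\sigma^2)$ error, $\sigma>0$. A *step* from $x$, in the unit direction $d$ and with coefficients $(a,c)$, uses two observations. It leads to $x+\Delta d$, where
$$\Delta=-a(\mathrm{Df}+\xi),\qquad \mathrm{Df}=\frac{f(x+cd)-f(x-cd)}{2c},\qquad \xi=\frac Z{2c}. \tag{2.1}$$
The variables $Z$ of successive steps are independent $N(0,2\sigma^2)$.

The $n$th *cycle* starts at $X_n$ and uses one direction $d_n$. A step is a *reversal* if its sign is opposite to that of the preceding step in the cycle. After $i$ reversals the coefficients are $(a_i^n,c_i^n)$. The $N_n$th reversal ends the cycle at $X_{n+1}$. The steps made with one entry $(n,i)$ of the array form a *stage*.

The array is deterministic and does not depend on $R$. It is *admissible* if it satisfies the conditions of Kushner and Gavin:
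$$\sum a_i^n=\infty,\qquad \sum (a_i^n/c_i^n)^2<\infty,\qquad \sum a_i^nc_i^n<\infty, \tag{2.2}$$
with sums over $n\ge1$, $0\le i<N_n$, and with $a_i^n$, $c_i^n$, $a_i^n/(c_i^n)^2$ tending to zero. Let $\alpha_1\ge\alpha_2\ge\cdots$ list all the gains in decreasing order. Since $a^{4/3}\le ac+(a/c)^2$,
$$\sum\alpha_k^{4/3}<\infty,\qquad \alpha_k=o(k^{-3/4}). \tag{2.3}$$

Call the array *simple* if $N_n=1$ and $(a_0^n,c_0^n)=(a_n,a_n^{1/3})$, where $a_n$ is nonincreasing, $Ka_1\le\frac12$, $\sum a_n^{4/3}<\infty$, and $\inf n^pa_n>0$ for some $p<1$. Simple arrays are admissible.

A direction rule is *local* if $d_n$ is a measurable function of the history, of auxiliary random numbers, and of the exact values of $f$ within a fixed distance of the iterates so far. This extra information is free. The rule may depend on $R$, but the distance may not. Steepest descent, conjugate gradient, Partan and Newton directions are local.

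We use the angle condition of Kushner and Gavin in the following form, imposed from the first cycle on.

(A3) There are $\gamma_1,\gamma_2>0$ such that, given the past, $|d_n'f_x(X_n)|\ge\gamma_1|f_x(X_n)|$ with probability at least $\gamma_2$.

Take $X_1=0$ and fix $0<\mu<K$. Let $\mathscr C(R)$ be the class of functions with $\mu I\le f_{xx}\le KI$ whose minimizer $\theta$ satisfies $|\theta|\le R$. The larger class $\mathscr U(R)$ is defined by
$$\|f_{xx}\|\le K,\qquad (x-\theta)'f_x(x)\ge\mu|x-\theta|^2,\qquad|\theta|\le R .$$
Let $x_t$ be the iterate after $t$ steps in all, and put
$$T(\rho)=\min\{t:|x_t-\theta|\le\rho\},\qquad L=\log R .$$
We write $T=O_P(h)$ on a class if $\lim_{B\to\infty}\limsup_{R\to\infty}\sup_fP\{T>Bh\}=0$. Constants $C$ do not depend on $R$, $f$ or $n$.

Three elementary facts will be used.

First, $\mathrm{Df}$ is an average of the slope $s=d'f_x$ over a segment. Hence it is $K$-Lipschitz in $x$, and $|\mathrm{Df}-s|\le Kc/2$. Consider consecutive steps with the same $a,c,d$, and let $\xi^*$ bound their noise terms in absolute value. Then
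$$|\Delta_{i+1}-\Delta_i|\le Ka|\Delta_i|+2a\xi^*. \tag{2.4}$$
If $Ka\le\frac12$ and the signs are opposite, it follows that both steps satisfy
$$|\Delta|\le4a\xi^*,\qquad|\mathrm{Df}|\le5\xi^*. \tag{2.5}$$

Second, if $Ka\le\frac12$ and $c=a^{1/3}$, Taylor's formula gives
$$\begin{aligned}Ef(x+\Delta d)-f(x)&\le-\tfrac12as^2+\tfrac12a(\mathrm{Df}-s)^2+K\sigma^2a^2/(4c^2)\\&\le-\tfrac12as^2+C_0a^{4/3}.\end{aligned} \tag{2.6}$$

Third, fix $\delta$ and call a step *quiet* if $|\mathrm{Df}|\le\delta$. Since $c$ is bounded, a quiet step takes each sign with conditional probability at least some $\delta_1>0$. When $N_n=1$, therefore,
$$E(\text{number of quiet steps in a cycle})\le1+1/\delta_1 . \tag{2.7}$$
This count is borrowed from Part 2 of the proof of Kushner and Gavin. Their convergence theorem is not used.

## 3. The main theorem.

**THEOREM 1.** *Let $r\ge2$ and $0<\mu<K$.*

(a) *There is $b=b(r,\mu,K)>0$ such that, for every admissible array and every local rule,*
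$$\sup_{f\in\mathscr C(R)}P\Bigl\{T(\sqrt R)>bL^2\min\bigl(1/\alpha_{\lceil bL\rceil},\,L^2\bigr)\Bigr\}\to1\qquad(R\to\infty).$$

(b) *There is an integer $D=D(\gamma_1,\gamma_2,\mu,K)$ such that, for every simple array and every rule satisfying* (A3),
$$T(1)=O_P\bigl(L^2/a_{D\lceil L\rceil}\bigr)\quad\text{on }\mathscr C(R).$$

(c) *Let $h$ be positive and nondecreasing, and let $L\to\infty$ through the integers. Some admissible array and local rule give $T(1)=O_P(h(L))$ on $\mathscr C(R)$ if and only if*
$$\sum_k\bigl(k^2/h(k)\bigr)^{4/3}<\infty. \tag{3.1}$$

*Remarks and Outline of Proof.* By (2.3), the bound in (a) is always of larger order than $L^{11/4}$. For the customary gains, with $\alpha_k$ of order $1/k$, it is of order $L^3$. It holds however close $K/\mu$ is to one. When $r=1$, by contrast, (3.4) and (3.6) below give $T(\sqrt R)=O_P(L)$ for every simple array.

Part 1 constructs a random function with about $L$ scales. Part 2 shows that most scales require a new line. Part 3 deduces that there are many long stages. Some care is needed there, because a stage can consist of one large step, which counts as a reversal owing to noise in the preceding stage. Part 4 bounds the duration of a long stage. Parts 5 and 6 prove (b), and Part 7 proves (c).

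**PROOF OF THEOREM 1.**

*Part 1.* The constants $\varepsilon\le\frac14$ and $q\le\frac18$ will be chosen below. Put $\rho_j=q^jR/8$, and let $m$ be the largest integer with $\rho_m\ge\sqrt R$. Then $m\sim L/(2\log(1/q))$.

Fix $z_0$ with $|z_0|=R/2$, and set
$$z_{j+1}=z_j+\varepsilon\rho_jU_j,$$
where the $U_j$ are independent and uniform on the unit ball. Let $B_j$ be the closed ball with center $z_j$ and radius $2\rho_j$. Then $0\notin B_0$, and $B_{j+1}$ lies within distance $\rho_j/2$ of $z_j$.

Let $\phi$ be a $C^\infty$ function equal to $1$ for $|x|\le\frac12$ and to $0$ for $|x|\ge1$. With $\lambda=(\mu+K)/2$, define
$$f_j(x)=\lambda\Bigl[\tfrac12|x-z_0|^2-\sum_{i<j}\phi\Bigl(\frac{x-z_i}{\rho_i}\Bigr)(z_{i+1}-z_i)'(x-z_i)\Bigr],\qquad f=f_m .$$
The Hessian of the $i$th summand has norm at most $C\varepsilon$. It vanishes outside the shell $\rho_i/2<|x-z_i|<\rho_i$, and these shells are disjoint. Choose $\varepsilon$ so small that $\mu I\le f_{xx}\le KI$.

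All the cutoffs equal one near $z_m$, so $\theta=z_m$. Hence $f\in\mathscr C(R)$ and $|\theta-z_j|\le\rho_j/2$. Moreover,
$$f(x)=f_j(x)\qquad\text{if }|x-z_j|\ge\rho_j. \tag{3.2}$$
It suffices to prove the probability bound in (a) for this random $f$.

*Part 2.* Let $\tau_j=\min\{t:x_t\in B_j\}$, and let $\ell_j$ be the line on which step $\tau_j$ is made. Let $\mathscr G_j$ be generated by $U_0,\dots,U_{j-1}$, all observation errors and all auxiliary random numbers.

For large $R$, locality and (3.2) imply that the runs on $f$ and $f_j$ agree up to and including step $\tau_j$. Thus $\tau_j$ and $\ell_j$ are $\mathscr G_j$-measurable.

Call $j<m$ *bad* if $\tau_j<\infty$ and $\ell_j$ meets $B_{j+1}$, and *good* otherwise. These events belong to $\mathscr G_{j+1}$. Since $r\ge2$, the line $\ell_j$ lies in a hyperplane. For $j$ to be bad, $U_j$ must therefore fall in a $\mathscr G_j$-measurable slab of width $4q/\varepsilon$. Choose $q$ so that every such slab has probability at most $\frac14$.

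Apply Chebyshev's inequality to the martingale formed from the conditionally centered indicators. It shows that at least $m/2$ indices are good with probability at least $1-16/m$.

Also, with probability tending to one, $|Z|\le L^3$ in each of the first $L^4$ steps. Since $a/c$ is bounded, these steps then satisfy $a|\xi|\le CL^3$. In Parts 3 and 4, consider a path on which both events occur and $T=T(\sqrt R)\le L^4$.

*Part 3.* We have $1\le\tau_0\le\cdots\le\tau_m\le T$. For good $j$, let $I_j$ consist of steps $\tau_j,\dots,\tau_{j+1}$. Its first and last steps belong to different cycles. Consequently a cycle meets at most two of these sets, since a cycle meeting three would contain the middle one.

Put $u_t=|x_t-x_{t-1}|/|x_{t-1}-\theta|$ for $t\le T$. The denominator exceeds $\sqrt R$. During $I_j$ the distance to $\theta$ falls from more than $3\rho_j/2$ to at most $5\rho_{j+1}/2\le\rho_j/2$. Since $\prod(1-u_t)\ge1-\sum u_t$ for numbers in $[0,1]$,
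$$\sum_{t\in I_j}u_t\ge\tfrac23. \tag{3.3}$$

Call a stage *long* if it is completed by step $T$, has at least two steps, and has total length $\sum|\Delta|\ge R^{1/4}$. The other completed stages are of two kinds.

Those with at least two steps contribute at most $L^4R^{-1/4}$ in all to $\sum u_t$. A one-step stage with gain $a$ contributes at most $Ka+CL^3R^{-1/2}$. Different stages use different entries of the array. By (2.3), the total contribution of both kinds is at most
$$K\sum_{k\le L^4}\alpha_k+o(1)=o(L).$$

By (3.3), all but $o(L)$ of the sets $I_j$ meet a long stage or the stage unfinished at time $T$. For large $R$, the number of long stages is therefore at least $m/4-o(L)\ge m/5$. At least $m/10$ of them have gain at most $\alpha_{\lceil m/10\rceil}$, which is eventually below $1/(2K)$.

*Part 4.* Take one of these stages, with gain $a$ and steps $\Delta_1,\dots,\Delta_M$. Let $\xi^*$ be its largest $|\xi|$. Its last two steps have opposite signs, so $|\Delta_M|\le4a\xi^*$ by (2.5). Reading (2.4) backwards gives
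$$|\Delta_i|\le(1-Ka)^{-1}\bigl(|\Delta_{i+1}|+2a\xi^*\bigr).$$
As $(1-Ka)^{-1}\le e^{2Ka}$, induction yields $|\Delta_i|\le4Ma\xi^*e^{2KaM}$. Using $M\le L^4$, we obtain
$$R^{1/4}\le\sum|\Delta_i|\le CL^{11}e^{2KaM}.$$
Thus $M\ge L/(10Ka)$ for large $R$. Summing over the $m/10$ stages,
$$T\ge\frac{mL}{100K\alpha_{\lceil m/10\rceil}} .$$
With probability tending to one, either this holds or $T>L^4$. This proves (a) for sufficiently small $b$.

*Part 5.* Take a simple array and $f\in\mathscr C(R)$. Consider one cycle, conditionally on its past and its direction. Let $a$ be its gain and $M$ its number of steps. Let $F_i$ be the excess of $f$, after $i$ steps, over its minimum on the line. Since $2\mu F\le s^2\le2KF$, (2.6) gives
$$E(F_{i+1}\mid\text{past})\le(1-\mu a)F_i+C_0a^{4/3}.$$

Choose $F_*\ge1$ with $C_0a_1^{1/3}\le\mu F_*/2$. When $F_i>F_*$, the drift of $F_i$ is at most $-\mu aF_i/2$. By concavity, the drift of $\log(1+F_i)$ is then at most $-\mu a/4$. When $F_i\le F_*$, both drifts are at most $C_0a^{4/3}$, and the step is quiet for a suitable fixed $\delta$.

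Stop at $\min(M,j)$, use (2.7), and let $j\to\infty$. This gives
$$EM\le C\bigl(1+a^{-1}\log(1+F_0)\bigr), \tag{3.4}$$
$$EF_M\le(1-\mu a)F_0+Ca^{4/3}. \tag{3.5}$$

Let $\xi^*$ be the largest $|\xi|$ in the cycle. By (2.5), the final slope has absolute value at most $7\xi^*+Kc/2$. Bounding a maximum by a sum gives $E(\xi^*)^2\le\sigma^2EM/(2c^2)$. Hence
$$EF_M\le Ca^{-5/3}\bigl(1+\log(1+F_0)\bigr)\le\tfrac12F_0+Ca^{-4}, \tag{3.6}$$
where the last inequality uses $\log(1+F)\le\sqrt F$.

*Part 6.* Put $\Phi_n=f(X_n)-f(\theta)$, so that $\Phi_{n+1}=\Phi_n-F_0+F_M$. By (A3), the conditional mean of $F_0$ before $d_n$ is drawn is at least $\kappa\Phi_n$, where $\kappa=\gamma_1^2\gamma_2\mu/K$. Thus (3.6) and (3.5) give
$$E\Phi_{n+1}\le(1-\kappa/2)E\Phi_n+Ca_n^{-4}, \tag{3.7}$$
$$E\Phi_{n+1}\le(1-\kappa\mu a_n)E\Phi_n+Ca_n^{4/3}. \tag{3.8}$$

Let $D=2\lceil4/\kappa\rceil$ and $\nu=D\lceil L\rceil/2$. Since $\Phi_1\le KR^2/2$, (3.7) yields $E\Phi_{\nu+1}\le CL^4$. Applying (3.8) to the next $\nu$ cycles,
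$$E\Phi_{2\nu+1}\le CL^4\exp(-\kappa\mu\nu a_{2\nu})+Ca_\nu^{1/3}\to0 .$$
So $|X_{2\nu+1}-\theta|\le1$ with probability tending to one.

By (3.8), $E\Phi_n\le KR^2/2+C$ for all $n$. Since $F_0\le\Phi_n$, (3.4) and Jensen's inequality bound the mean number of steps in the first $2\nu$ cycles by $CL^2/a_{2\nu}$. This proves (b).

*Part 7.* Put $v_k=k^2/h(k)$. If $h$ is attainable, (a) implies that $v_k\le C(\alpha_{\lceil bk\rceil}+k^{-2})$ for large $k$. Then (3.1) follows from (2.3).

Conversely, assume (3.1), and put $w_k=\sup_{j\ge k}v_j$. Monotonicity of $h$ gives $v_j\le4v_i$ for $j/2\le i\le j$. Therefore
$$w_k^{4/3}\le C\sum_{i\ge k/2}v_i^{4/3}/i ,$$
and summation over $k$ shows that $\sum w_k^{4/3}<\infty$.

Take independent uniform directions, which satisfy (A3), and set
$$a_n=\varepsilon'\bigl(w_{\lceil n/D\rceil}+n^{-4/5}\bigr).$$
For small $\varepsilon'>0$ this defines a simple array, and $L^2/a_{DL}\le h(L)/\varepsilon'$. Part (b) completes the proof. ∎

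## 4. An example of slow descent.

Strong convexity makes the slope along a line decay geometrically. Without it, the slope can stay just above the noise for a long distance. No reversal then occurs, although the gradient across the line is very large.

**THEOREM 2.** *Let $r\ge2$, $K>0$ and $0<\eta<\frac14$. There is $\lambda>0$ with the following property. Take any admissible array with $Ka_0^1\le\frac12$ and any local rule. For each large $R$ there is a $C^\infty$ function $f$ with $\|f_{xx}\|\le K$, $|\theta|=R$ and*
$$|f_x(x)-\lambda(x-\theta)|\le\eta\lambda|x-\theta|\qquad\text{for all }x, \tag{4.1}$$
*such that, as $R\to\infty$,*
$$P\{T(\sqrt R)>R/L^4\}\ge P\{|d_1'f_x(0)|\ge\eta|f_x(0)|\}-\eta-o(1).$$

*Remarks.* The function belongs to $\mathscr U(R)$ with $\mu=(1-\eta)\lambda$. Under (A3) with $\gamma_1\ge\eta$, the probability is at least $\gamma_2-\eta-o(1)$. For gradient or uniform directions it is close to one when $\eta$ is small. The function is fitted to the initial point, so nothing is asserted about a typical start.

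**PROOF OF THEOREM 2.**

*Part 1.* Let $\psi$ be an odd nondecreasing $C^\infty$ function, with $\psi(s)=e^{-1/s}$ for small $s>0$ and $\psi(s)=s$ for $s\ge1$. Then
$$G(s)=\int_{-\infty}^s(\psi(v)-v)\,dv$$
vanishes outside $[-1,1]$. Let $\phi$ be smooth, equal to one near the origin, and supported in $|x|\le\eta/8$.

Fix a unit vector $e_0$. Choose $k\ge1/\eta$ distinct unit vectors $e_1,\dots,e_k$ within $\eta/2$ of $e_0$. Take them so close to $e_0$ that each function $\phi(x)(e_j-e_0)'x$ has gradient of norm at most $\eta/8$. Choose $\zeta\in(0,\frac12)$ so that the sets of unit vectors $\{d:|d'e_j|>1-\zeta\}$ are disjoint.

Let $\chi$ be smooth, equal to one on $[\eta/2,1-\zeta]$, and supported in $[\eta/4,1-\zeta/2]$. For $e=e_j$ and $0<w\le\eta/16$, define
$$F(x)=\tfrac12|x-e|^2+\phi(x)(e-e_0)'x+w^2\chi(u)\,G\Bigl(\frac{|x|-u}w\Bigr),\qquad u=\frac{e'x}{|x|},$$
with the last term zero at the origin.

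That term is supported in a compact set which does not depend on $w$ and which avoids both $e$ and the ball $|x|\le\eta/8$. Its gradient is $O(w)$. Fix $w$ so small that
$$|F_x(x)-(x-e)|\le\eta|x-e|$$
for all $x$ and all $k$ choices of $e$. Then choose $\lambda$ with $\lambda\|F_{xx}\|\le K$ for all of them. The functions $f(x)=\lambda R^2F(x/R)$ satisfy (4.1) with $\theta=Re$.

Near the origin $F(x)=\frac12|x-e_0|^2$, whichever $e_j$ is used. For large $R$, the law of $d_1$ is thus the same for all $j$. Select $j$ with $P\{|d_1'e_j|>1-\zeta\}\le\eta$.

It remains to treat directions $d=d_1$ with $|d'e_0|\ge\eta$ and $|d'e|\le1-\zeta$. Changing the sign of $d$ does not change the law of the cycle, so suppose that $u=d'e\in[\eta/2,1-\zeta]$.

*Part 2.* For $|t|\le\eta R/8$, the slope of $t\mapsto f(td)$ is at most $-\lambda\eta R/4$. For other $t$ it equals
$$\lambda Rw\,\psi\bigl((t/R-u)/w\bigr).$$
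Put
$$t_1=Ru-\frac{Rw}{\log(R/2L)},\qquad t_2=Ru-\frac{Rw}{\log(R/L)}.$$
For large $R$, the slope is at most $-\lambda wL$ for all $t\le t_2$, and at least $-2\lambda wL$ on $[t_1,t_2]$. Also $t_2-t_1\ge Rw(\log2)/L^2$.

Write $(a,c)=(a_0^1,c_0^1)$. With probability tending to one, the first $\lceil R\rceil$ Gaussian variables satisfy $|Z|/(2c)\le\lambda wL/2$. On this event, such a step from a point $t\le t_2-c$ is positive. Its length is at most
$$\tfrac32a|\mathrm{Df}|\le3a\lambda wL+\tfrac32Ka\,(t_1+c-t)^+ .$$
Since $Ka\le\frac12$, the quantity $\max(t,t_1+c)$ grows by at most $3a\lambda wL$ per step.

For large $R$, the ratio $(t_2-t_1-2c)/(3a\lambda wL)$ exceeds $R/L^4$. Hence the first $\lfloor R/L^4\rfloor$ steps contain no reversal, and the iterates remain on the first line. The distance from that line to $\theta$ is
$$R\sqrt{1-u^2}\ge R\sqrt\zeta>\sqrt R .\qquad∎$$

## 5. Comparison of three switching rules.

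We now fix the coefficients and the law of the directions, and vary only the times at which they change.

**THEOREM 3.** *Let $r\ge2$, $a_k=a_1k^{-p}$ and $c_k=a_k^{1/3}$, where $\frac34<p<1$ and $Ka_1\le\frac12$. Let the directions be independent and uniform. The following hold on $\mathscr U(R)$.*

(a) *If the $n$th search is a single step with $(a_n,c_n)$, then $T(1)=O_P(L^{1/(1-p)})$.*

(b) *If it is a Kushner–Gavin cycle with $(a_n,c_n)$ and $N_n=1$, then $T(1)=O_P(RL^{(1+p)/(1-p)})$.*

(c) *Suppose it consists of exactly two steps with $(a_{k_n},c_{k_n})$. Here $k_1=1$, and the index increases by one just when the two steps have opposite signs. Then $T(1)=O_P(L)$, and $X_n\to\theta$ w.p. 1.*

*Remarks.* By (a), the procedure in Theorem 2 is much slower than one with no acceleration. By (b), the power of $R$ in Theorem 2 cannot be increased. By (c), both lower bounds disappear once a search may end without a reversal.

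**PROOF OF THEOREM 3.**

*Part 1.* Write $\Phi=f-f(\theta)$ and $\Phi_n=\Phi(X_n)$. On $\mathscr U(R)$,
$$\tfrac12\mu|x-\theta|^2\le\Phi\le\tfrac12K|x-\theta|^2,\qquad|f_x|^2\ge2\mu^2\Phi/K .$$
With $\kappa=\mu^2/(rK)$, (2.6) gives in case (a)
$$E\Phi_{n+1}\le(1-\kappa a_n)E\Phi_n+Ca_n^{4/3}. \tag{5.1}$$
Hence $E\Phi_n\le CR^2$, and
$$E\Phi_{2n}\le CR^2\exp(-\kappa na_{2n})+Ca_n^{1/3}.$$
This tends to zero when $n$ is a sufficiently large multiple of $L^{1/(1-p)}$, which proves (a).

*Part 2.* In case (b), choose $\delta\ge1$ so large that the bound (2.6) is negative at every step which is not quiet. Suppose that (5.1) holds for the earlier cycles. Stop cycle $n$ after $M_j=\min(M,j)$ steps, $j\ge1$. By (2.7), the stopped iterate also satisfies (5.1). Its mean distance from $X_n$ is therefore at most $CR$.

All steps except a final reversal have the same sign. By (2.5), their total length exceeds the net displacement by at most $8a_n\xi^*$, where $\xi^*$ is their largest $|\xi|$. A step which is not quiet has conditional mean length at least $a_n$. Thus
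$$a_n(EM_j-C)\le CR+C(a_n/c_n)(EM_j)^{1/2}.$$
It follows that $EM\le CR/a_n$. Fatou's lemma now gives (5.1) for the full cycle. Summing over the $O(L^{1/(1-p)})$ cycles required in Part 1 proves (b).

*Part 3.* In case (c), with $a=a_{k_n}$,
$$E(\Phi_{n+1}\mid\text{past})\le(1-\kappa a)\Phi_n+2C_0a^{4/3}.$$
Choose $\Phi_*\ge1$ so that the right side is at most $(1-\kappa a/2)\Phi_n$ when $\Phi_n>\Phi_*$.

If $\Phi_n\le\Phi_*$, the first step is bounded by a constant with probability at least $\frac12$, and the second is then quiet for a suitable $\delta$. So a reversal has probability at least some $\delta_2>0$. Consequently
$$W_n=\Phi_n+(2C_0/\delta_2)\sum_{k\ge k_n}a_k^{4/3}$$
is a nonnegative supermartingale. Its drift is at most $-\kappa a_{k_n}\Phi_n/2\le-\kappa a_n\Phi_n/2$.

The second term of $W_n$ is monotone, so $\Phi_n$ converges w.p. 1. Also $E\sum a_n\Phi_n\le C(1+\Phi_1)$. Therefore $X_n\to\theta$ w.p. 1, and
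$$P\{T(1)>2n\}\le C(1+\Phi_1)\Big/\sum_{k\le n}a_k. \tag{5.2}$$

*Part 4.* Fix $H\ge\Phi_*$. Let $\tau$ be the first $n$ with $\Phi_n\le H$ or $k_n>1$. Before $\tau$, the drift of $\Phi_n$ is at most $-\kappa a_1\Phi_n/2$. Apply Jensen's inequality to the increasing concave functions $\log(1+\Phi)$ and $-(H+\Phi)^{-1/2}$. This yields
$$E\tau\le CL,\qquad E\sum_{n<\tau}\Phi_n^{-1/2}\le CH^{-1/2},$$
with $C$ independent of $H$.

By (2.5), a reversal in search $n<\tau$ requires $|d_n'f_x(X_n)|\le5\xi^*+Kc_1/2$. The direction is uniform and independent of the noise, so this has conditional probability at most $C/|f_x(X_n)|\le C\Phi_n^{-1/2}$.

Thus $k_\tau=1$ and $\Phi_\tau\le H$ with probability at least $1-CH^{-1/2}$. On that event the process starts afresh, and (5.2) bounds the remaining time in probability, uniformly in $R$ and $f$. Since $H$ is arbitrary, $T(1)=O_P(L)$. ∎
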